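# Sufficient statistics of weakened log-linear models in multi-way contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlini and Rapallo found a sufficient statistic for the model defined by a set of adjacent $2\times2$ minors of a two-way table. We solve the same problem for any number of variables, any hierarchical model and any family of subtables, adjacent or not. The statistic consists of sums over connected parts of the margins, together with explicit vectors built from the cohomology of the slices of the family. We give the optimal bound, in terms of Betti numbers, for the number of these vectors, and a closed formula for decomposable models. Finally, we classify the hierarchical models for which every set of adjacent minors has a sufficient statistic made of indicator vectors.

## 1. Introduction

A hierarchical log-linear model states that certain interactions are absent from a contingency table. Such a statement is often plausible in some parts of the table and not in others. For two-way tables, Carlini and Rapallo [5] therefore proposed to impose only some of the adjacent $2\times 2$ minors that define independence. Their main theorem [5, Theorem 3.17] gives a sufficient statistic for the resulting *weakened independence model*. It consists of the indicator vectors of the maximal connected row and column components, of the free cells, and of one quadrant for each hole of the configuration. They left the case of non-adjacent minors for future work.

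The same planar configurations have since been studied in commutative algebra, starting with Herzog and Hibi [9] and Qureshi [17]; see the survey [15]. Qureshi, Shibuta and Shikama [18] used row and column components to parametrize polyominoes without holes. Shikama [19] and Mascia, Rinaldo and Romeo [13] added quadrants at the holes. These descriptions depend on a drawing of the minors in the plane. For multi-way tables, Hoşten and Sullivant [10] studied the ideal of all adjacent minors. We know of no earlier description of the sufficient statistic for arbitrary non-adjacent minors, or for arbitrary sets of multi-way minors.

Other work is related to our method. Chateauneuf and Wakker [6] gave connectedness conditions under which a locally additive utility is globally additive. Bennequin et al. [2] studied the cohomology of interaction decompositions, and Petrović and Stokes [16] related hierarchical models to resolutions of Stanley–Reisner rings. The use of homology to count functions with a prescribed local form goes back to Billera's work on splines [3].

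In this paper we impose an arbitrary hierarchical model $\Gamma$ on an arbitrary family of subtables of a $d$-way table, and we determine a sufficient statistic (Theorem 3.7). The subtables form a polytopal complex $K$, and fixing the variables in a face $S$ of $\Gamma$ cuts it into slices, whose union we call $K_S$. The connected components of the slices replace the row and column components, and cohomology classes replace the holes. The number of vectors needed beyond the components is at most
$$\sum_{S\in\Gamma}\ \sum_{q\ge1}\tilde\beta_{q-1}(\operatorname{lk}_\Gamma S)\,\beta_q(K_S).$$
For every $\Gamma$, this bound is attained for all prescribed values of the Betti numbers $\beta_q(K_S)$. For decomposable models we obtain a closed formula, which settles the case of non-adjacent $2\times2$ minors.

We also determine exactly when indicator vectors suffice for all sets of adjacent minors, as they do in [5] (Theorem 5.7). This happens if and only if the minimal non-faces of $\Gamma$ all have the form $U\cup\{w\}$ for one set $U$. For every other model, including complete independence of three variables, integer sufficient statistics may need entries exponential in the number of levels.

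In Section 2 we define the models, and in Section 3 we compute their sufficient statistic. Section 4 treats decomposable models and non-adjacent minors. Section 5 is devoted to adjacent minors, and Section 6 lists some remaining questions.

## 2. Definitions

Write $[n]=\{1,\dots,n\}$. The cells of a $d$-way table form the set $\mathcal X=[I_1]\times\dots\times[I_d]$. A *subtable* is a product $\sigma=\sigma_1\times\dots\times\sigma_d$ of non-empty subsets $\sigma_k\subseteq[I_k]$.

A hierarchical model is given by a simplicial complex $\Gamma$, that is, a non-empty family of subsets of $[d]$ closed under taking subsets. Let $F_S(\sigma)$ be the space of real functions on $\sigma$ that depend only on $x_S=(x_k)_{k\in S}$, and put
$$F_\Gamma(\sigma)=\sum_{S\in\Gamma}F_S(\sigma).$$

**Definition 2.1.** Let $\mathcal B$ be a family of subtables, and let
$$A_{\mathcal B}=\{f\in\mathbb R^{\mathcal X} : f|_\sigma\in F_\Gamma(\sigma)\text{ for all }\sigma\in\mathcal B\}.$$
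The *$\mathcal B$-weakened model* of $\Gamma$ is the set of strictly positive distributions $p$ with $\log p\in A_{\mathcal B}$.

Thus $\Gamma$ is required to hold conditionally on each subtable in $\mathcal B$. The model is log-linear, any spanning set of $A_{\mathcal B}$ is a sufficient statistic, and there are $|\mathcal X|-\dim A_{\mathcal B}$ degrees of freedom.

Suppose that $|\sigma_k|\le 2$ for all $k$. The *type* of $\sigma$ is the set $R=\{k:|\sigma_k|=2\}$, and we put
$$\Delta_\sigma f=\sum_{x\in\sigma}(-1)^{\#\{k\,:\,x_k<\max\sigma_k\}}f(x).$$
If $R$ is a minimal non-face of $\Gamma$, we call $\sigma$ a *minor* of $\Gamma$. In this case $F_\Gamma(\sigma)=\sum_{S\subsetneq R}F_S(\sigma)=\ker\Delta_\sigma$, so $\sigma$ imposes one binomial equation on $p$. The coefficient vector of $\Delta_\sigma$ is its *log-vector*. A minor is *adjacent* if each $\sigma_k$ consists of consecutive integers.

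The models of [5] are those with $d=2$, $\Gamma=\{\emptyset,\{1\},\{2\}\}$ and $\mathcal B$ a set of adjacent minors.

**Example 2.2.** Suppose that $d$ raters use the same scale $[n]$, and let $\lambda\subseteq[n]$. Complete independence on the subtable $\lambda^d$ expresses that the categories in $\lambda$ cannot be told apart. This use of weakened models is suggested in [5] for two raters. On a nominal scale the sets $\lambda$ need not be intervals, so non-adjacent minors arise even for $d=2$.

## 3. Sufficient statistic

We identify a subtable $\sigma$ with the product of the simplices with vertex sets $\sigma_1,\dots,\sigma_d$. The faces of this polytope are the subtables of $\sigma$. By a *complex of subtables* we mean a family of subtables closed under taking faces.

For such a complex $L$ and $S\subseteq[d]$, put
$$L_S=\{\sigma\in L:|\sigma_k|=1\text{ for all }k\in S\}.$$
This is the disjoint union of the *slices* $L\cap\{x_S=a\}$. It has the same vertices as $L$, and $L_T\subseteq L_S$ whenever $S\subseteq T$. Cohomology has real coefficients, and $\beta_q$ and $\tilde\beta_q$ denote Betti numbers and reduced Betti numbers.

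**Definition 3.1.** Let $K$ consist of all faces of members of $\mathcal B$, together with all single cells. An *$S$-component* is the vertex set of a connected component of $K_S$. We denote by
$$M_{\mathcal B}=\sum_{S\in\Gamma}H^0(K_S)\subseteq\mathbb R^{\mathcal X}$$
the span of the indicator vectors of the $S$-components, for $S\in\Gamma$.

It is enough to let $S$ range over the facets of $\Gamma$. Two cells of $\sigma\in\mathcal B$ with the same $x_S$ lie in the same $S$-component, so $M_{\mathcal B}\subseteq A_{\mathcal B}$. In the setting of [5], the space $M_{\mathcal B}$ is spanned by the row components, the column components and the free cells. Our task is to find the remaining vectors.

**Example 3.2.** Impose independence on the three minors $\{1,2\}^2$, $\{2,3\}^2$, $\{1,3\}^2$ of a $3\times3$ table. Then $\dim A_{\mathcal B}=6$. Every row and every column is connected, so $\dim M_{\mathcal B}=5$. The missing vector is $\mathbb I_{(1,2)}-\mathbb I_{(2,1)}$, where $\mathbb I$ denotes an indicator vector. The complex $K$ is a ring of three squares, and $\beta_1(K)=1$.

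To treat the general case, we first record the linear relations among the margins of $\Gamma$. The following notion is modelled on the labelled complexes of Bayer and Sturmfels [1].

**Definition 3.3.** A *resolution* of $\Gamma$ is a finite-dimensional chain complex $P_\bullet$ of real vector spaces, with bases $E_s$ of $P_s$ for $s\ge0$, labels $S(e)\in\Gamma$, and boundary $e\mapsto\sum_{e'}c(e,e')e'$, such that:

1. if $c(e,e')\neq0$, then $S(e)\subseteq S(e')$;
2. for every $U\in\Gamma$, the subcomplex $P^U_\bullet$ spanned by the $e$ with $S(e)\supseteq U$ gives an exact sequence $\cdots\to P^U_1\to P^U_0\to\mathbb R\to0$, where the last non-zero map sends each basis element to $1$.

By the second condition, every facet of $\Gamma$ is the label of an element of $E_0$. Recall that $\operatorname{lk}_\Gamma S=\{T\subseteq[d]\setminus S: S\cup T\in\Gamma\}$.

**Lemma 3.4.** *Every $\Gamma$ has a resolution in which the inclusions in condition 1 are strict, and exactly $\tilde\beta_{s-1}(\operatorname{lk}_\Gamma S)$ elements of $E_s$ have label $S$.*

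*Proof.* Take the minimal multigraded free resolution of the ideal
$$J=\Big\langle\prod_{k\notin S}t_k : S\in\Gamma\Big\rangle\subseteq\mathbb R[t_1,\dots,t_d].$$
By the dual form of Hochster's formula [14, Corollary 1.40], its generators have squarefree degrees $[d]\setminus S$ with $S\in\Gamma$, and $\tilde\beta_{s-1}(\operatorname{lk}_\Gamma S)$ generators of homological degree $s$ have degree $[d]\setminus S$. Give these generators the label $S$, and set all $t_k=1$.

Homogeneity and minimality give condition 1 with strict inclusions. The part of the free resolution of degree $[d]\setminus U$ is $P^U_\bullet$. It resolves the part of $J$ of that degree, which is one-dimensional for $U\in\Gamma$. This gives condition 2. ∎

Fix any resolution, and let $L$ be a complex of subtables. Using cellular cochains, put
$$N^{s,q}(L)=\bigoplus_{e\in E_s}C^q(L_{S(e)})\,e,$$
and give this space the degree $q-s$. Let $\delta:N^{s,q}\to N^{s,q+1}$ be $(-1)^s$ times the coboundary. Define $\partial:N^{s,q}\to N^{s-1,q}$ by
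$$\partial(\varphi\,e)=\sum_{e'}c(e,e')\,\varphi|_{L_{S(e')}}\,e'.$$
Then $D=\delta+\partial$ is a differential of degree one on $N(L)=\bigoplus N^{s,q}(L)$.

For $z$ of degree zero, let $\varepsilon(z)$ be the sum of the coefficients of the $e\in E_0$ in $z$. This is a function on the vertices of $L$. Since $\sum_{e'}c(e,e')=0$ for $e\in E_1$, the map $\varepsilon$ vanishes on coboundaries.

Give the cochains their standard inner product. We use three further objects:

- the harmonic space $\mathcal H=\ker\delta\cap(\operatorname{im}\delta)^\perp$, whose part in $N^{s,q}$ is $\mathcal H^{s,q}\cong\bigoplus_{e\in E_s}H^q(L_{S(e)})$;
- the orthogonal projection $\pi$ onto $\mathcal H$;
- the Moore–Penrose inverse $h$ of $\delta$, which sends a coboundary to its primitive of least norm.

They satisfy
$$\delta h+h\delta=1-\pi,\qquad h^2=h\pi=\pi h=\pi\delta=0.\tag{3.1}$$
The map $h\partial$ lowers both $s$ and $q$ by one, so it is nilpotent. We put
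$$\Phi=(1+h\partial)^{-1}=\sum_{j\ge0}(-h\partial)^j,\qquad\Theta=\pi\partial\Phi|_{\mathcal H}.$$
The elements of $\mathcal H^{s,0}$ are tuples of locally constant functions. On them, $\Phi$ is the identity and $\Theta=\partial$.

The next statement is a case of the homological perturbation lemma; see [7]. We include a proof.

**Lemma 3.5.** *The map $\Theta$ is a differential on $\mathcal H$, and $\Phi:(\mathcal H,\Theta)\to(N(L),D)$ is a chain map that induces an isomorphism in cohomology.*

*Proof.* The space $N'=\{z: hz=0,\ hDz=0\}$ is stable under $D$. If $hz=0$, then (3.1) gives
$$hDz=(1+h\partial)z-\pi z.$$
Hence $z=\Phi\pi z$ for $z\in N'$. Conversely, let $\omega\in\mathcal H$ and $z=\Phi\omega$. Then $z\in\omega+\operatorname{im}h$, so $hz=0$ and $\pi z=\omega$, and therefore $hDz=0$.

Thus $\Phi:\mathcal H\to N'$ is bijective with inverse $\pi$. On $\mathcal H$ we get $D\Phi=\Phi\pi D\Phi=\Phi\Theta$, and so $\Theta^2=0$.

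In both complexes, the terms with first index at most $s$ form a subcomplex, and $\Phi$ respects these finite filtrations. On successive quotients it induces the inclusion $(\mathcal H^{s,\bullet},0)\to(N^{s,\bullet},\delta)$, which is an isomorphism in cohomology. The five lemma completes the proof. ∎

Let $A(L)$ be the space of functions on the vertices of $L$ whose restriction to each $\sigma\in L$ lies in $F_\Gamma(\sigma)$. In particular, $A(K)=A_{\mathcal B}$.

**Lemma 3.6.** *We have $H^n(N(L))=0$ for $n<0$, and $\varepsilon$ maps $H^0(N(L))$ isomorphically onto $A(L)$.*

*Proof.* Suppose first that $L$ consists of all faces of one subtable $\sigma$, so that $A(L)=F_\Gamma(\sigma)$. Each slice is a polytope. Hence $\mathcal H=\bigoplus_eF_{S(e)}(\sigma)\,e$ and $\Theta=\partial$.

Split each $\mathbb R^{\sigma_k}$ into the constants and the vectors with sum zero. Taking tensor products gives the usual interaction decomposition
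$$\mathbb R^\sigma=\bigoplus_{U\subseteq[d]}W_U,\qquad F_S(\sigma)=\bigoplus_{U\subseteq S}W_U.$$
Therefore $\mathcal H=\bigoplus_{U\in\Gamma}W_U\otimes P^U_\bullet$ as a complex. By Definition 3.3 its cohomology lies in degree zero, and $\varepsilon$ identifies it with $\bigoplus_{U\in\Gamma}W_U=F_\Gamma(\sigma)$. Lemma 3.5 gives the claim in this case.

In general, we use induction on the number of faces, the empty complex being trivial. Suppose that $L$ has at least two maximal faces, and let $\sigma$ be one of them. Let $L'=L\setminus\{\sigma\}$, and let $L''$ consist of all faces of $\sigma$. The complexes $L'$, $L''$ and $L'\cap L''$ are smaller than $L$, and restriction gives an exact sequence of complexes
$$0\to N(L)\to N(L')\oplus N(L'')\to N(L'\cap L'')\to0.$$
Its long exact sequence shows that $H^n(N(L))=0$ for $n<0$, and that $H^0(N(L))$ is the kernel of
$$H^0(N(L'))\oplus H^0(N(L''))\to H^0(N(L'\cap L'')).$$
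The map $\varepsilon$ commutes with restriction. By induction, it identifies this kernel with the pairs in $A(L')\times A(L'')$ that agree on common vertices. These pairs form $A(L)$. ∎

We now take $L=K$ and keep only the cohomology classes with $q\ge1$. Put
$$\mathcal G^n=\bigoplus_{q\ge1}\mathcal H^{q-n,q}\cong\bigoplus_{q\ge1}\ \bigoplus_{e\in E_{q-n}}H^q(K_{S(e)}).$$
Let $\Omega^n:\mathcal G^n\to\mathcal G^{n+1}$ be $\Theta$ followed by deletion of the component with $q=0$. Define $Q:\mathcal G^0\to\mathbb R^{\mathcal X}$ by
$$Q(\omega)=\varepsilon\big((-h\partial)^q\omega\big)\qquad\text{for }\omega\in\mathcal H^{q,q}.$$
So $Q$ turns a class of dimension $q$ into a function on the cells by $q$ rounds of restricting to slices and integrating.

**Theorem 3.7.** *Let $\Gamma$ be any hierarchical model and $\mathcal B$ any family of subtables. Then $A_{\mathcal B}$ is spanned by the indicator vectors of the $S$-components, for $S$ a facet of $\Gamma$, and by the vectors $Q(\omega)$ with $\omega\in\ker\Omega^0$. Moreover, $Q$ induces an isomorphism*
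$$\ker\Omega^0/\operatorname{im}\Omega^{-1}\ \cong\ A_{\mathcal B}/M_{\mathcal B}.$$

*Proof.* By Lemmas 3.5 and 3.6, the map $\varepsilon\Phi$ induces an isomorphism $H^0(\mathcal H,\Theta)\to A_{\mathcal B}$. In degrees $-1,0,1$, the complex $\mathcal H$ is
$$\mathcal H^{1,0}\oplus\mathcal G^{-1}\longrightarrow\mathcal H^{0,0}\oplus\mathcal G^0\longrightarrow\mathcal G^1.$$
The differential vanishes on $\mathcal H^{0,0}$ and maps $\mathcal H^{1,0}$ into $\mathcal H^{0,0}$. Hence the cocycles of degree zero are $\mathcal H^{0,0}\oplus\ker\Omega^0$. The coboundaries and $\mathcal H^{0,0}$ together span $\mathcal H^{0,0}\oplus\operatorname{im}\Omega^{-1}$.

On $\mathcal G^0$ we have $\varepsilon\Phi=Q$. The image of $\mathcal H^{0,0}$ is $\sum_{e\in E_0}H^0(K_{S(e)})$, and this equals $M_{\mathcal B}$ because every facet is a label in $E_0$. Both assertions follow. ∎

**Corollary 3.8.** *For all $\Gamma$ and $\mathcal B$,*
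$$\dim A_{\mathcal B}-\dim M_{\mathcal B}\le\sum_{S\in\Gamma}\ \sum_{q\ge1}\tilde\beta_{q-1}(\operatorname{lk}_\Gamma S)\,\beta_q(K_S).\tag{3.2}$$
*Equality holds if the faces $S$ for which $K_S$ has non-zero cohomology in positive dimension are pairwise incomparable.*

*Proof.* Use the resolution of Lemma 3.4. The right-hand side is then $\dim\mathcal G^0$. The maps $h$ and $\pi$ preserve labels, while $\partial$ strictly enlarges them. Under the stated condition, all the maps $\Omega^n$ are therefore zero. ∎

No better bound can be given in terms of these Betti numbers.

**Proposition 3.9.** *Fix $\Gamma$ and non-negative integers $n_{S,q}$, for $S\in\Gamma\setminus\{[d]\}$ and $q\ge1$, of which finitely many are non-zero. There are a table and a family $\mathcal B$ with $\beta_q(K_S)=n_{S,q}$ for all such $S$ and $q$, and with equality in (3.2).*

*Proof.* Several families can be placed in one table by giving them disjoint sets of levels in every variable. Both $\dim A_{\mathcal B}/M_{\mathcal B}$ and the Betti numbers with $q\ge1$ are additive under this operation. So we may assume that one $n_{S,q}$ equals $1$ and the others vanish. Equality will then follow from Corollary 3.8.

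Take $I_k=2$ for $k\in S$ and $I_k=q+2$ otherwise. Let $\mathcal B$ consist of the subtables
$$\sigma^j=\{x: x_k\ne j\text{ for all }k\notin S\}\quad(j\in[q+2]),\qquad\tau^k=\{x:x_k=2\}\quad(k\in S).$$
Apart from isolated cells, a slice $K\cap\{x_T=a\}$ is covered by the traces of these subtables. All non-empty intersections of traces are polytopes. By the nerve theorem [4, Theorem 10.6], their union is homotopy equivalent to the nerve of the cover. There are three cases.

1. Some $k\in S$ satisfies $k\notin T$ or $a_k=2$. Replacing $x_k$ by $2$ keeps a cell in the slice and in every member of $\mathcal B$ that contained it. The nerve is therefore a cone with apex $\tau^k$.
2. $T\supsetneq S$ and $a_S=(1,\dots,1)$. No $\tau^k$ meets the slice. Choose $k_0\in T\setminus S$ and give every coordinate outside $T$ the value $a_{k_0}$. The resulting cell lies in every $\sigma^j$ that meets the slice, so the nerve is a simplex or is empty.
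3. $T=S$ and $a=(1,\dots,1)$. No $\tau^k$ meets the slice. Since $S\neq[d]$, a subfamily of the $\sigma^j$ has a common cell in the slice exactly when it is a proper subfamily. The nerve is a $q$-sphere.

Thus the only cohomology in positive dimension is $H^q(K_S)\cong\mathbb R$. ∎

**Example 3.10.** Let $\Gamma$ be the model of no three-way interaction, that is, the boundary of a triangle. Impose it on the four subtables $\lambda^3$, $|\lambda|=3$, of a $4\times4\times4$ table. This is the construction above with $S=\emptyset$ and $q=2$. All lines of the table are connected in $K$, so $M_{\mathcal B}=F_\Gamma(\mathcal X)$ has dimension $37$. Since $\tilde\beta_1(\Gamma)=1$, we get $\dim A_{\mathcal B}=38$.

For the extra vector, let $f(a,b,c)$ be the sign of $(a,b,c)$ when this is a permutation of $(1,2,3)$, and zero otherwise. It vanishes on three of the four subtables. On $[3]^3$ it equals $w(a,b)+w(b,c)+w(c,a)$, where $w=\mathbb I_{(1,2)}-\mathbb I_{(2,1)}$. It is not in $M_{\mathcal B}$, because $\Delta_\sigma f\ne0$ for $\sigma=\{1,4\}\times\{2,4\}\times\{3,4\}$.

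## 4. Decomposable models

The model $\Gamma$ is *decomposable* if its facets are the nodes of a tree in which the facets containing any given variable form a connected set; see [12]. Fix such a tree and orient its edges. An edge $t$ from $C$ to $C'$ has the separator $S_t=C\cap C'$. Let
$$\rho:\bigoplus_tH^1(K_{S_t})\longrightarrow\bigoplus_CH^1(K_C)$$
send a class on $K_{S_t}$ to its restriction to $K_{C'}$ minus its restriction to $K_C$.

**Theorem 4.1.** *If $\Gamma$ is decomposable, then $A_{\mathcal B}/M_{\mathcal B}\cong\ker\rho$ for every family $\mathcal B$, and*
$$\dim A_{\mathcal B}=\sum_C\beta_0(K_C)-\sum_t\beta_0(K_{S_t})+\dim\ker\rho.$$

*Proof.* Label the chain complex of the tree by facets and separators. For $U\in\Gamma$, the nodes and edges whose labels contain $U$ form a non-empty subtree. So this is a resolution, with $P_s=0$ for $s\ge2$.

It follows that $\mathcal G^{-1}=0$, $\mathcal G^0=\mathcal H^{1,1}$ and $\Omega^0=\pi\partial=\rho$. Theorem 3.7 gives the isomorphism. Its proof also gives $M_{\mathcal B}\cong\mathcal H^{0,0}/\partial\mathcal H^{1,0}$. Finally, $\partial$ is injective on $\mathcal H^{1,0}$, because its kernel is $H^{-1}(\mathcal H,\Theta)$, which vanishes by Lemmas 3.5 and 3.6. ∎

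Now let $\mathcal B$ be any set of $2\times2$ minors of a two-way table, and let $\Gamma$ be independence. A cell is *free* if it lies in no minor of $\mathcal B$. Let $n_f$ be the number of free cells. Let $n_r$, $n_c$ and $n_K$ be the numbers of components of $K_{\{1\}}$, $K_{\{2\}}$ and $K$ other than free cells.

**Corollary 4.2.** *Let $\eta$ be the dimension of $H_1(K)$ modulo the span of the cycles contained in one row or in one column. Then*
$$\dim A_{\mathcal B}=n_r+n_c+n_f-n_K+\eta.$$
*To obtain a basis of $A_{\mathcal B}/M_{\mathcal B}$, choose cocycles $\omega_1,\dots,\omega_\eta$ that vanish on those cycles and are independent in $H^1(K)$. Let $u_i$ be a primitive of $\omega_i$ along the rows, and $v_i$ a primitive along the columns. The vectors $u_i-v_i$ form such a basis.*

*Proof.* The tree has a single edge, with separator $\emptyset$. Thus $\ker\rho$ consists of the classes that vanish on the cycles of $K_{\{1\}}$ and $K_{\{2\}}$, and the formula follows from Theorem 4.1.

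For a harmonic $\omega\in\ker\rho$, the definition of $Q$ gives $Q(\omega)=\pm(u-v)$, where $u$ and $v$ are the primitives of least norm. Other primitives change $u-v$ by an element of $M_{\mathcal B}$. Adding the coboundary of a function to $\omega$ adds that function to both $u$ and $v$. ∎

For non-adjacent minors, the new vectors cannot always be chosen to be indicator vectors.

**Example 4.3.** Let $\Sigma$ be a simplicial complex on $[n]$, and let $\mathcal B$ contain all minors of $\lambda\times\lambda$, for $\lambda\in\Sigma$. If $f\in A_{\mathcal B}$, then $f(i,j)=a_i+b_j$ on each $\lambda\times\lambda$. Hence $\omega_f(i,j)=f(i,j)-f(i,i)$ is a $1$-cocycle of $\Sigma$. Every cocycle arises in this way, from its own extension by zero.

Fix a triangulated Möbius band whose core and boundary are $3$-cycles. Form $\Sigma$ from $m$ copies, identifying the boundary of each copy with the core of the preceding one. Then $n=O(m)$, and the two end cycles satisfy $[\gamma]=\pm2^m[\gamma']\ne0$ in $H_1(\Sigma)$.

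Any set of integer vectors spanning $A_{\mathcal B}$ contains an $f$ with $\omega_f(\gamma')\ne0$. For this vector $|\omega_f(\gamma)|\ge2^m$, so it has an entry of absolute value at least $2^m/6$.

## 5. Adjacent minors and indicator vectors

Models whose sufficient statistic consists of indicator vectors are the *relational models* of Klimova, Rudas and Dobra [11]. In this section we ask when adjacent minors lead to such models.

A *cube* is a subtable whose factors are singletons or pairs of consecutive levels. We identify it with its convex hull in $\mathbb R^d$. For a set of adjacent minors, $K$ then becomes a subset of $\mathbb R^d$.

We begin with the model of no $d$-way interaction, $d\ge2$, whose only non-face is $[d]$. A *flat* is an affine subspace obtained by fixing some coordinates, possibly none, at levels of the table. The $S$-components with $|S|=d-1$ are called *line components*.

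**Definition 5.1.** A *hole* is a bounded connected component of $F\setminus K$, where $F$ is a flat of dimension at least two. For a cube $\tau$ of type $R$ with largest cell $a$, the *orthant* $O_\tau$ is the indicator vector of
$$\{x\in\mathcal X: x_k\ge a_k\text{ for }k\in R,\ \ x_k=a_k\text{ for }k\notin R\}.$$

Every hole of $F$ contains the relative interior of a cube of dimension $\dim F$. We choose one such cube in each hole.

**Theorem 5.2.** *Let $\mathcal B$ be a set of adjacent minors of the model of no $d$-way interaction. The group $A_{\mathcal B}\cap\mathbb Z^{\mathcal X}$ is generated by the indicator vectors of the line components and by the orthants of the chosen cubes.*

*Proof.* Let $\mathcal L$ be the group generated by these vectors. For a $d$-cube $\sigma$, the number $\Delta_\sigma O_\tau$ is a product of $d$ one-dimensional differences, and it vanishes unless $\tau\subseteq\sigma$. So $O_\tau\in A_{\mathcal B}$ whenever $\tau\notin K$, and $\mathcal L\subseteq A_{\mathcal B}$.

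The indicator vectors of the sets $\{x\ge a\}$, for $a\in\mathcal X$, form a basis of $\mathbb Z^{\mathcal X}$. If some $a_k$ equals $1$, such a vector is a sum of full lines, and so lies in $\mathcal L$. The other basis vectors are the $O_\sigma$ with $\sigma$ a $d$-cube, and the coefficient of $O_\sigma$ in $f$ is $\Delta_\sigma f$. It therefore suffices to prove that $O_\tau\in\mathcal L$ for every cube $\tau\notin K$.

We use induction on $r=\dim\tau\ge1$. If $r=1$, then $O_\tau$ is the part of a line beyond a missing edge, which is a union of line components.

Let $r\ge2$, and let $F$ be the flat spanned by $\tau$. Suppose that two $r$-cubes of the table in $F$ share a facet $\kappa\notin K$. Their orthants differ by $\pm O_\kappa$, which lies in $\mathcal L$ by induction. A path in general position shows that any two unit $r$-cubes in the same component of $F\setminus K$ are joined by a chain of unit cubes in which consecutive members share a facet not in $K$.

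If $\tau$ lies in a hole, such a chain stays in the table and leads to the chosen cube. Hence $O_\tau\in\mathcal L$.

Otherwise there is a chain that leaves the table. Suppose that it first does so from the cube $\tau'$, through the facet $\kappa\notin K$, in direction $k$. If $\kappa_k=\{I_k\}$, then $O_{\tau'}=O_\kappa$. If $\kappa_k=\{1\}$, then $O_{\tau'}+O_\kappa$ is a sum of full lines. In both cases $O_{\tau'}\in\mathcal L$, and hence $O_\tau\in\mathcal L$. ∎

**Remark 5.3.** For $d=2$ this is the theorem of [5], over the integers. In Corollary 4.2, the number $\eta=\beta_1(K)$ is then the number of holes. Removing one column component from each component of $K$ that is not a free cell therefore leaves a basis over $\mathbb Z$.

Omitted minors that meet only at a vertex may lie in different holes, and the definition of corners in [5] has to be read accordingly. For instance, omitting $\{2,3\}^2$ and $\{3,4\}^2$ from a $5\times5$ table requires two quadrants, although the graph of these two minors is connected.

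**Remark 5.4.** For $d=3$ the orthants may be dependent modulo $M_{\mathcal B}$, and Theorem 3.7 gives their rank. As a resolution, take the chain complex of a triangle. Label its vertices by the three facets of $\Gamma$, its edges by their pairwise intersections, and its interior by $\emptyset$.

A subcomplex of $\mathbb R^r$ has no cohomology in dimension $r$, so $\mathcal G^1=0$. Also $\mathcal G^{-1}=H^1(K)$, and $\Omega^{-1}$ is restriction to the planes, up to signs. Hence
$$\dim A_{\mathcal B}/M_{\mathcal B}=\beta_2(K)+\dim\operatorname{coker}\Big(H^1(K)\to\bigoplus_{k=1}^3H^1(K_{\{k\}})\Big).$$

We now return to an arbitrary $\Gamma$.

**Definition 5.5.** The model $\Gamma$ is *tame* if there is a set $U\subseteq[d]$ such that every minimal non-face has the form $U\cup\{w\}$ with $w\notin U$.

The model of no $d$-way interaction is tame. A graphical model is tame exactly when all its missing edges share a vertex.

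For an abelian group $G$ and a set $\mathcal B$ of minors, put
$$A_{\mathcal B}(G)=\{f\in G^{\mathcal X}:\Delta_\sigma f=0\text{ for all }\sigma\in\mathcal B\}.$$
The next lemma shows that the adjacent minors of a model that is not tame can encode systems of linear equations. It is in the spirit of the universality theorem of De Loera and Onn [8], which concerns Markov bases of three-way tables with fixed line sums.

**Lemma 5.6.** *Suppose that $\Gamma$ is not tame. Consider a system*
$$\sum_{i\in Y_t}y_i=\sum_{j\in Z_t}y_j,\qquad t=1,\dots,m,\tag{5.1}$$
*where $Y_t$ and $Z_t$ are non-empty subsets of $[n]$. After reordering the variables, there is a set $\mathcal B$ of adjacent minors of the table of size*
$$(n+2)\times(n+2)\times(m+n)\times2\times\dots\times2,$$
*and there are linear forms $\ell_1,\dots,\ell_n$, each a signed sum of $2^{d-1}$ entries, with the following property. For every abelian group $G$, the map $(\ell_1,\dots,\ell_n)$ sends $A_{\mathcal B}(G)$ onto the set of solutions of (5.1) in $G^n$.*

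*Proof.* We first show that, after reordering, the intersections of the minimal non-faces with $\{1,2,3\}$ include either

- (I) the sets $\{1,2\}$ and $\{3\}$, or
- (II) the sets $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

If two minimal non-faces satisfy $|S\setminus T|\ge2$, we arrange that $1,2\in S\setminus T$ and $3\in T\setminus S$. This gives (I).

Otherwise, any two minimal non-faces differ by the exchange of one element. Take two of them, $V\cup\{a\}$ and $V\cup\{b\}$. Since $\Gamma$ is not tame, a third one misses some $v\in V$, and it must equal $(V\setminus\{v\})\cup\{a,b\}$. The variables $v,a,b$ give (II).

Next we reduce to three variables. Given $f$, let $g(x_1,x_2,x_3)$ be its iterated difference in the binary variables $4,\dots,d$. Let $\sigma'$ be a cube of the three-way table whose type is $R\cap\{1,2,3\}$, for one of the minimal non-faces $R$ found above. To *impose* $\sigma'$ means to put into $\mathcal B$ all cubes of type $R$ that project onto $\sigma'$.

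This forces $\Delta_{\sigma'}g=0$, since $\Delta_{\sigma'}g$ is a signed sum of the corresponding $\Delta_\sigma f$. Conversely, let $g$ satisfy all the imposed equations. The table that equals $g$ where $x_4=\dots=x_d=2$, and vanishes elsewhere, lies in $A_{\mathcal B}(G)$ and has iterated difference $g$. So we may work with $g$.

View $g$ as a sequence of $(n+2)\times(n+2)$ layers $g_1,\dots,g_{m+n}$. The *frame* is the cycle formed by the first and last rows and columns of a layer. In case (I), impose $\{x\}\times\{t,t+1\}$ for every frame cell $x$ and every $t<m+n$. In case (II), impose $\kappa\times\{t,t+1\}$ for every edge $\kappa$ of the frame and every $t<m+n$. In both cases these equations force $g_{t+1}-g_t$ to be constant on the frame. They hold whenever all layers agree on the frame.

For $i,j\in[n+1]$, put
$$\theta_t(i,j)=g_t(i+1,j+1)-g_t(i+1,j)-g_t(i,j+1)+g_t(i,j).$$
Each row sum $r_i$ and each column sum $c_j$ of $\theta_t$ telescopes to an alternating sum of four frame entries. Hence these sums do not depend on $t$. Let $\ell_i$ be the $i$-th row sum of $\theta_1$.

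Put $Y_{m+i}=Z_{m+i}=\{i\}$ for $i\in[n]$. In layer $t$, impose $\theta_t(i,j)=0$ whenever exactly one of the conditions $i\in Y_t$, $j\in Z_t$ holds. Summing $\theta_t$ over $Y_t\times Z_t$ gives
$$\sum_{i\in Y_t}r_i=\sum_{j\in Z_t}c_j.$$
The last $n$ layers give $r_i=c_i$ for $i\in[n]$. The first $m$ layers then show that $(r_1,\dots,r_n)$ solves (5.1).

Conversely, let $y$ be a solution, and put $y_{n+1}=0$. For each $t$, consider the two blocks
$$Y_t\times Z_t\qquad\text{and}\qquad([n+1]\setminus Y_t)\times([n+1]\setminus Z_t).$$
Each is non-empty, and the sum of the $y_i$ over its rows equals the sum over its columns. We can therefore fill one row and one column of each block so that the row sums are $y_i$ and the column sums are $y_j$. Let $\theta_t$ be the resulting matrix, with zeros elsewhere, and put
$$g_t(i,j)=\sum_{i'<i,\ j'<j}\theta_t(i',j').$$
The frame entries are zero or partial sums of $y$, so they do not depend on $t$. All the imposed equations hold, and $\ell_i=y_i$. ∎

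**Theorem 5.7.** *For a hierarchical model $\Gamma$, the following are equivalent. In (b)–(d), $\mathcal B$ ranges over all sets of adjacent minors of $\Gamma$, in tables of all sizes.*

- *(a) $\Gamma$ is tame.*
- *(b) The group $A_{\mathcal B}\cap\mathbb Z^{\mathcal X}$ always has a basis of indicator vectors.*
- *(c) The space $A_{\mathcal B}$ is always spanned by integer vectors whose entries are bounded in absolute value by a fixed polynomial in $|\mathcal X|$.*
- *(d) The group generated by the log-vectors of $\mathcal B$ is always saturated, that is, it contains every integer vector of its real span.*

*Proof.* Assume (a), and let $U$ be as in Definition 5.5. For $a\in\mathcal X$, let $b_a$ be the indicator vector of
$$\{x: x_k\ge a_k\text{ for }k\in U,\ \ x_k=a_k\text{ for }k\notin U\}.$$
These vectors form a unitriangular basis of $\mathbb Z^{\mathcal X}$. Write $f=\sum_a\phi(a)b_a$. If $\sigma$ is a cube of type $U\cup\{w\}$ with largest cell $a$, then
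$$\Delta_\sigma f=\phi(a)-\phi(a'),$$
where $a'$ is obtained by lowering $a_w$ by one. Join $a$ and $a'$ for each $\sigma\in\mathcal B$. Then $f\in A_{\mathcal B}$ exactly when $\phi$ is constant on each component of this graph.

The sums $\sum_{a\in C}b_a$ over the components $C$ thus form a basis of $A_{\mathcal B}\cap\mathbb Z^{\mathcal X}$. Distinct cells of one component agree on $U$, and so differ outside $U$. Their vectors $b_a$ have disjoint supports, which proves (b).

In the coordinates $\phi$, the forms $\Delta_\sigma$ generate the group of all integer forms whose coefficients sum to zero on each component. This group is saturated, which proves (d). Clearly (b) implies (c).

Now suppose that $\Gamma$ is not tame. Apply Lemma 5.6 to the system
$$y_k=y_1+\dots+y_{k-1},\qquad k=2,\dots,n.$$
The table has $2^{d-3}(n+2)^2(2n-1)$ cells. The solutions have $y_1$ arbitrary and $y_n=2^{n-2}y_1$. Any set of integer vectors spanning $A_{\mathcal B}$ contains an $f$ with $\ell_1(f)\ne0$. Then $|\ell_n(f)|\ge2^{n-2}$, so $f$ has an entry of absolute value at least $2^{n-d-1}$. Thus (c) fails.

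Finally, fix $\nu\ge2$ and apply the lemma to the system
$$y_1=y_2=\dots=y_{\nu+1},\qquad y_1=y_1+\dots+y_{\nu+1}.$$
Its solutions are the constant vectors with $\nu y_1=0$. The form $\ell_1$ vanishes on $A_{\mathcal B}$, so it lies in the real span of the log-vectors. It does not vanish on $A_{\mathcal B}(\mathbb Z/\nu\mathbb Z)$, so it is not an integer combination of them. Thus (d) fails. ∎

**Remark 5.8.** Condition (d) matters for exact inference. In [5], a Markov basis is computed by saturating the ideal of the chosen minors with respect to the product of the indeterminates. This gives the lattice ideal of the group generated by the log-vectors. It is the toric ideal of the model exactly when that group is saturated [14, Section 7.1]. The procedure is therefore valid for all sets of adjacent minors if and only if $\Gamma$ is tame.

## 6. Final remarks and future work

Theorem 3.7 describes the sufficient statistic of every weakened hierarchical model. Theorem 5.7 identifies the models for which adjacent minors always give a statistic made of indicator vectors.

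Several questions remain. For a general $\Gamma$, our exact count uses the maps $\Omega^n$, which are computed from cochains. It would be useful to know for which models, besides the decomposable ones, the restriction maps in cohomology already determine the answer. We have considered only strictly positive distributions, and we have not described the boundary of the models or their Markov bases. The tame models are a natural first case for both problems.

## References

1. D. Bayer and B. Sturmfels, Cellular resolutions of monomial modules, *J. Reine Angew. Math.* 502 (1998).
2. D. Bennequin, O. Peltre, G. Sergeant-Perthuis and J. P. Vigneaux, Extra-fine sheaves and interaction decompositions, arXiv:2009.12646.
3. L. J. Billera, Homology of smooth splines: generic triangulations and a conjecture of Strang, *Trans. Amer. Math. Soc.* 310 (1988).
4. A. Björner, Topological methods, in *Handbook of Combinatorics*, Elsevier, 1995.
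5. E. Carlini and F. Rapallo, A class of statistical models to weaken independence in two-way contingency tables, arXiv:0803.1582.
6. A. Chateauneuf and P. Wakker, From local to global additive representation, *J. Math. Econom.* 22 (1993).
7. M. Crainic, On the perturbation lemma, and deformations, arXiv:math/0403266.
8. J. A. De Loera and S. Onn, Markov bases of three-way tables are arbitrarily complicated, *J. Symbolic Comput.* 41 (2006).
9. J. Herzog and T. Hibi, Ideals generated by adjacent 2-minors, arXiv:1012.5789.
10. S. Hoşten and S. Sullivant, Ideals of adjacent minors, *J. Algebra* 277 (2004).
11. A. Klimova, T. Rudas and A. Dobra, Relational models for contingency tables, *J. Multivariate Anal.* 104 (2012).
12. S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.
13. C. Mascia, G. Rinaldo and F. Romeo, Primality of multiply connected polyominoes, *Illinois J. Math.* 64 (2020).
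14. E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*, Springer, 2005.
15. F. Navarra and A. A. Qureshi, Recent advances in the theory of polyomino ideals, arXiv:2511.22778.
16. S. Petrović and E. Stokes, Betti numbers of Stanley–Reisner rings determine hierarchical Markov degrees, arXiv:0910.1610.
17. A. A. Qureshi, Ideals generated by 2-minors, collections of cells and stack polyominoes, *J. Algebra* 357 (2012).
18. A. A. Qureshi, T. Shibuta and A. Shikama, Simple polyominoes are prime, *J. Commut. Algebra* 9 (2017).
19. A. Shikama, Toric representation of algebras defined by certain nonsimple polyominoes, *J. Commut. Algebra* 10 (2018).
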